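# Faster Extended Persistence on Graphs: An Offline View

Claude

*Autonomous unpublished manuscript*

## Abstract

Extended persistence summarizes the components and loops of a filtered graph. Yan, Ma, Gao, Tang and Chen compute it in $O(nm)$ time for a graph with $n$ vertices and $m$ edges, and dynamic trees lower this to $O(m\log n)$. We improve on the latter bound in two ways. For planar graphs, and for every class that excludes a fixed minor, we give a deterministic word RAM algorithm that runs in $O(m\sqrt{\log m})$ time. For arbitrary graphs, we give a parallel algorithm with $O(\log m)$ expected time on $O(m\log^{\varepsilon}m)$ processors. Both algorithms return the exact persistence pairing.

## 1 Introduction

The extended persistence diagram (Cohen-Steiner et al., 2009) assigns a range of filter values to each independent loop of a graph. Learning methods compute such diagrams in large numbers. The link predictor of Yan et al. (2021), for example, needs one for every candidate link.

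The main theorem of Yan et al. says that a spanning tree can replace matrix reduction. Each edge of the descending filtration is inserted into the tree. It is paired with the edge of the resulting loop that comes last in the ascending filtration, and that edge is removed. This takes $O(nm)$ time. Zhang et al. (2022) and Dey et al. (2023) run the same procedure on link-cut trees, in logarithmic time per edge. We know of no better published bound, even for planar graphs, and these algorithms handle the edges one after another.

We use the fact that all insertions are known in advance. We split the graph according to the digits of the insertion times, as radix sort does, and simplify the subproblems after each digit. If a minor is excluded, separators let us describe an edge by $O(\sqrt{\log m})$ bits, so one instruction can serve many edges. The main difficulty is that splitting degrades the separators, and they must be rebuilt in less than constant time per edge. In parallel, the difficulty is that an exact simplification needs a minimum spanning forest at every level. We replace it by a much faster partial one.

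The paper makes three contributions.

- We compute extended persistence in $O(m\sqrt{\log m})$ time when a fixed minor is excluded. For any graph, given $k$ edges whose removal excludes the minor, the time is $O(m\sqrt{\log m}+m\log(k+2))$.
- We compute extended persistence of **every** graph in $O(\log m)$ expected parallel time with near-linear work.
- We show that a faster algorithm for planar graphs would also beat the $O(n\sqrt{\log n})$ bound of Chan and Pătraşcu (2010) for dominance counting modulo 3.

The sequential bound is $o(m\log m)$ only when $k=m^{o(1)}$. We do not obtain a sequential speedup for all graphs. The results are asymptotic, and the constants in the sequential algorithm are very large.

**Outline.** Section 2 reviews earlier work. Section 3 restates the pairing as an offline problem. Sections 4 and 5 present the two algorithms. Complete proofs are in the appendix.

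## 2 Related Work

**Extended persistence on graphs.** Georgiadis et al. (2011), building on Agarwal et al. (2006), pair the critical points of a Reeb graph in $O(m\log m)$ time. The bound of Zhang et al. (2022) is $O(m\log n)$. Dey et al. (2023) allow two unrelated filtrations and obtain $O(m\log m)$. The underlying task is to maintain a minimum spanning forest under insertions. Recent structures for it are simpler than link-cut trees but still take logarithmic time per insertion (Ding et al., 2025; Bicsi and Budău, 2026).

**Offline and word-parallel algorithms.** Eppstein (1994) solved offline spanning tree problems by dividing time and shrinking the graph; see also Peng et al. (2017). Our full reductions are the compressed path trees of Anderson et al. (2020). Handling $\sqrt{\log m}$ bits per round in packed form is the idea of Chan and Pătraşcu (2010). Divisions of graphs, and clustering to find them quickly, go back to Frederickson (1987). We use the separators of Reed and Wood (2009) and their way of counting neighborhoods. Łącki and Sankowski (2014) and Holm and Rotenberg (2018) use fixed nested divisions for decremental problems. Our divisions have to be rebuilt while the graph stays packed.

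**Parallel sparsification.** Section 5 combines random-mate contraction with a sampling step modeled on the spanners of Baswana and Sen (2007). The sampling rates fall doubly exponentially, as in Andoni et al. (2018). Sliding an edge along a lighter edge is also the basic move of Ding et al. (2025).

## 3 Extended Persistence as an Offline Problem

### 3.1 Extended Persistent Homology

Graphs may have loops and parallel edges. We ignore isolated vertices, so $n\le 2m$. Logarithms are binary. The input is a graph $G$ with two orders of its vertices and edges, called ascending and descending. In each order an edge follows its ends.

In Yan et al. (2021), both orders come from a function on the vertices. If its values fit in machine words, the orders can be found deterministically in $O(m+n\log\log n)$ time (Han, 2004). In parallel, comparison sorting takes $O(\log m)$ time on $m$ processors (Cole, 1988). Both costs are within our bounds.

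The extended persistence pairs are of three kinds (see Yan et al., 2021; Dey et al., 2023).

1. Each order has its vertex–edge pairs, given by the elder rule.
2. Each component pairs its first ascending vertex with its first descending vertex.
3. The *loop pairs* match an ascending edge with a descending edge.

Union-find yields the first two kinds in $O(m\alpha(m))$ time, where $\alpha$ is the inverse Ackermann function. For the third, let the *weight* $\omega(e)$ and the *time* $\tau(e)$ be the ranks of $e$ among the edges in the ascending and descending orders, starting from 0.

The *bottleneck distance* of two vertices is the least possible maximum weight on a path between them. It is $\infty$ if there is no path and $-\infty$ if the vertices coincide. Let $\beta(e)$ be the bottleneck distance of the ends of $e$ using only edges of smaller time. When $\beta(e)<\infty$, the edge $e$ is paired with the edge of weight $\max\{\omega(e),\beta(e)\}$. This is the rule of Yan et al. in another form (Lemma 4). It therefore suffices to compute $\beta$.

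### 3.2 Splitting by Time

An *instance* is a weighted graph in which every edge is *active* or *passive*. An active edge has an identifying label and a nonnegative integer *key*. Keys and weights may repeat. The *slice* $H\langle j\rangle$ is obtained by deleting the active edges of key greater than $j$ and making those of key less than $j$ passive.

A *terminal* is an end of an active edge. A *reduct* of an instance is the result of any sequence of the following steps.

- **R1.** Delete a heaviest edge of a cycle of passive edges. A loop counts as a cycle.
- **R2.** Delete a nonterminal of degree at most one.
- **R3.** If a nonterminal meets exactly two edges, neither a loop, replace it and these edges by one passive edge of the larger weight.

A reduct is a minor. It preserves the bottleneck distances along passive edges between the surviving vertices.

A *full reduction* keeps a minimum spanning forest of the passive edges and then applies R2 and R3 as long as possible. With $a$ active edges there are at most $2a$ terminals, and all other vertices of the final forest have degree at least three. So at most $5a$ edges remain in total.

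A *split* of $H$ is a disjoint union of one reduct of $H\langle j\rangle$ for each possible key $j$. A component without active edges reduces to nothing, so such components may always be discarded. If all edges of $G$ are active with key $\tau$, then a split has at most one active edge $e$ in each component. The passive bottleneck distance of its ends is $\beta(e)$.

A *division* of $H$ is a partition of its edges into *pieces*, together with a set of *ports* that contains every vertex lying in two pieces. We write $|P|$ for the number of edges of a piece and $\partial P$ for the set of its ports.

Suppose that the keys are less than $b$. Let $P^+$ be $P$ with an active loop of key $d$ at $x$ for every $x\in\partial P$ and every $d<b$. We call this loop the *marker* $(x,d)$. To *glue* splits of the instances $P^+$, identify the vertices that carry the same active marker, and then delete all copies of the markers. Lemma 5 shows that a split can be computed one digit at a time and one piece at a time.

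## 4 A Faster Sequential Algorithm

We use a word RAM with words of at least $\log m$ bits and the usual arithmetic, shift and Boolean instructions. Fix $h\ge4$. Constants may depend on $h$, and $m$ is assumed large in terms of $h$.

### 4.1 The Algorithm

Let $L$ be the power of two with $\frac12\log m<L\le\log m$, and put
$$\ell=\lceil\sqrt L\rceil,\qquad R=2^{\ell},\qquad S=R^{20}.$$
The procedure Regroup$(\rho)$ of Appendix A.2 produces pieces of at most $\rho^{20}$ edges. It leaves so few ports that $\rho$ markers per port are negligible. We use it at two scales.

**Algorithm 1: Split**

```
Input: a K_h-minor-free instance H
for each base-R digit of the keys, most significant first:
    divide H by Regroup(R)
    for each piece P:
        J := P+, with this digit as key and with short weights and labels
        divide J by Regroup(L) and pack its edges into words
        for each base-L digit of the keys of J, most significant first:
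            add markers to the pieces of J, split them by the digit, glue
            restore the division of J by Regroup(L), in packed form
        unpack J
    H := the instances J, glued
Output: H
```

**Complexity of Algorithm 1.** A packed edge has $O(\ell)$ bits. One pass of the innermost loop costs $O(\ell\log L/L)$ per edge, and there are $O(\ell/\log L)$ passes. A pass of the outer loop thus costs $O(\ell^2/L)=O(1)$ per edge. There are $O(\sqrt{\log m})$ such passes.

### 4.2 The Correctness of Algorithm 1

**Theorem 1.** *Fix $h$. All extended persistence pairs of a $K_h$-minor-free graph with $m$ edges can be computed deterministically in $O(m\sqrt{\log m})$ time and $O(m)$ space. More generally, given any graph $G$ and a set $K$ of $k$ edges such that $G-K$ is $K_h$-minor-free, they can be computed in time*
$$O\big(m\sqrt{\log m}+m\log(k+2)\big).$$

The bound is $O(n\sqrt{\log n})$ for simple graphs that are planar, of bounded genus or of bounded treewidth. Taking $K$ to be all edges recovers the known $O(m\log m)$ bound. The proof, in Appendices A.1–A.4, rests on three facts.

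- Splitting preserves the excluded minor, so small separators exist at every stage.
- New pieces can be chosen by looking only at a skeleton that is $\Omega(\rho)$ times smaller than the graph.
- Work inside the small pieces is done by nearly linear Boolean circuits, and a word evaluates a circuit on $L$ pieces at once.

The next statement is a reduction, not a lower bound. It is proved in Appendix A.6.

**Proposition 2.** *Let $t_1,\dots,t_n$ be a permutation of $1,\dots,n$, and let $c_p=|\{p'<p:t_{p'}<t_p\}|$. In $O(n)$ time one can construct a simple planar graph with an integer vertex function whose extended persistence diagram yields all $c_p \bmod 3$ in $O(n)$ further time.*

## 5 A Parallel Algorithm for All Graphs

We use the priority CRCW PRAM, in which the lowest-numbered processor wins a concurrent write.

### 5.1 The Algorithm

Fix $0<\varepsilon\le1$. Let $b=\Theta(\log^{\varepsilon/3}m)$ be a power of two, and put $\lambda=\lceil\log\log m\rceil+1$ and $M=40\lambda m$. The edges are stored in order of weight in an array of $M$ cells, some of them empty. Array position breaks ties. Initially all edges are active with key $\tau$.

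**Algorithm 2: Parallel split.** For each base-$b$ digit of the keys, most significant first:

1. **Copy.** Form the disjoint union of the $b$ slices by this digit, in $bM$ cells.
2. **Remove vertices.** Repeat $\lceil\log_{4/3}(2bM/m)\rceil$ times. Delete passive loops and flip a coin for each nonterminal. A vertex showing tails looks at its lightest edge. It merges into the other end if that end is a terminal or shows heads.
3. **Remove edges.** Let $V_0$ be the set of nonisolated vertices, and call all passive edges *live*. An edge that is *retired* stays in the instance but is no longer live. For $i=0,\dots,\lambda-1$:
   - Delete or retire edges so that the live edges form a simple graph, as described in Appendix A.5.
   - Put each vertex of $V_i$ into $V_{i+1}$ independently with probability $q_i=2^{-2^i}$.
   - For each $v\in V_i\setminus V_{i+1}$, find its lightest live edge $v\,p(v)$ into $V_{i+1}$. Retire this edge and all lighter live edges at $v$. If there is no such edge, retire all live edges at $v$.
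   - Move each end $v\notin V_{i+1}$ of a live edge to $p(v)$.
4. **Compact.** Move the edges, in order, into $M$ cells. If this fails, redo the digit with fresh randomness.

**Complexity of Algorithm 2.** A digit takes $O(\log\log m)$ expected time, and there are $O(\log m/\log\log m)$ digits.

### 5.2 The Correctness of Algorithm 2

**Theorem 3.** *For every fixed $\varepsilon>0$, all extended persistence pairs of an arbitrary graph with $m$ edges can be computed on a priority CRCW PRAM in $O(\log m)$ expected time, with $O(m\log^{\varepsilon}m)$ processors and memory cells. The output is always correct.*

The time matches that of the classical parallel algorithm for a single minimum spanning forest (Awerbuch and Shiloach, 1987). The work exceeds $m\log m$ by a factor $O(\log^\varepsilon m)$. The proof is in Appendix A.5. Its main point is that Steps 2 and 3 preserve bottleneck distances between terminals without ever finding the connected components.

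## 6 Conclusion

Knowing the insertion order in advance removes two limitations of the spanning tree algorithm. The cost per edge becomes sublogarithmic when a minor is excluded, and the whole computation takes logarithmic parallel time on every graph. We leave open whether $o(m\log m)$ sequential time is possible for all sparse graphs, and whether $m$ processors suffice in Theorem 3.

# Appendix

Lemmas 4 and 5 justify the use of splits. Lemmas 6–8 construct the divisions. Lemmas 9 and 10 handle packed instances, and Lemma 11 analyzes Algorithm 1. We then prove Theorem 1, Theorem 3 and Proposition 2.

## A.1 Pairs and Splits

**Lemma 4.** *An edge $e$ is the descending edge of a loop pair if and only if $\beta(e)<\infty$. Its partner then has weight $\max\{\omega(e),\beta(e)\}$.*

*Proof.* Let $A_i$ consist of the edges of weight at most $i$, and $D_j$ of those of time at most $j$. Write $Z$ for the cycle space. The space $H_1(A_i)=Z(A_i)$ injects into $H_1(G)$, and the kernel of $H_1(G)\to H_1(G,D_j)$ is $Z(D_j)$. Hence the number of loop pairs $(e',e)$ with $\omega(e')\le i$ and $\tau(e)\le j$ is
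$$\dim\big(Z(A_i)\cap Z(D_j)\big)=\dim Z(A_i\cap D_j).$$
Let $\tau(e)=j$. In passing from $j-1$ to $j$, this number increases by one if $\omega(e)\le i$ and $\beta(e)\le i$. Otherwise it is unchanged. ∎

**Lemma 5.** *(a) Let the keys be strings of digits, ordered lexicographically. Splitting by the first digit, then splitting the result by the second, and so on, gives a split of $H$.*

*(b) For any division of $H$, gluing splits of the instances $P^+$ gives a split of $H$.*

*Proof.* (a) A reduction step removes only passive edges and nonterminals. Slicing leaves passive edges passive and does not change the edges at a nonterminal. So the step remains legal after slicing, and a slice of a reduct is a reduct of the slice. Both operations act separately on the summands of a disjoint union. Finally, slicing successively by the digits of $j$ gives $H\langle j\rangle$.

(b) In $P^+\langle d\rangle$ every port is a terminal, so no step removes it. Every other vertex of $P$ has all its edges in $P$. Passive copies of markers are loops at ports, and they take part in no step except their own deletion. All remaining steps, over all pieces, are therefore legal in $H\langle d\rangle$. Their result is the glued graph for the key $d$. ∎

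## A.2 Regrouping a Division

We use two published facts about simple $K_h$-minor-free graphs with $x$ vertices.

- They have $O(x)$ edges (Mader, 1967). They therefore have bounded degeneracy and $O(1+x)$ cliques.
- In $O(x)$ time one can find sets $A,B$ covering the vertices, with no edge between $A\setminus B$ and $B\setminus A$, such that $|A\setminus B|,|B\setminus A|\le 2x/3$ and $|A\cap B|\le cx^{2/3}$. Here $c$ depends only on $h$ (Reed and Wood, 2009).

The next lemma is the usual recursive application of separators.

**Lemma 6.** *Let $Q$ be a simple $K_h$-minor-free graph with $q$ nodes, and let $r$ be large in terms of $h$. In $O(q\log(q+1))$ time one can find node sets, called regions, of size at most $r$, such that every node and every edge lies within a region. Call a node shared if it lies in at least two regions. The number $\sigma$ of incidences between regions and shared nodes is $O(q/r^{1/3})$.*

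*Proof.* If $q\le r$, take one region. Otherwise, repeatedly replace a set of size $x>r$ by the sets $A,B$ for its induced subgraph. Their sizes $x_1,x_2$ lie in $[x/3,3x/4]$ and satisfy $x\le x_1+x_2\le x+cx^{2/3}$. By concavity, $x_1^{2/3}+x_2^{2/3}\ge1.2\,x^{2/3}$. Put
$$F(x)=x+10c\big(x(3/r)^{1/3}-x^{2/3}\big).$$
If $10c(3/r)^{1/3}\le1$, these inequalities give $F(x_1)+F(x_2)\le F(x)$. Also $F(x)\ge x$ for $x\ge r/3$. So the regions have total size at most $F(q)$, and $\sigma\le2(F(q)-q)$. The recursion has $O(\log q)$ levels, each of total size $O(q)$. ∎

Let $\rho$ be large in terms of $h$, let $s=\rho^{20}$, and let $N\ge s$. Let $H$ be $K_h$-minor-free with at most $N$ edges. The *load* of a piece is $|P|+\rho|\partial P|$. We call a division

- *rough* if $\sum_P(1+|\partial P|)\le 2N/\rho$;
- *good* if it has at most $5N/s$ pieces, each of load at most $s$, and $\sum_P|\partial P|\le N/\rho^2$.

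The trivial division, with one piece and no ports, is rough. Regroup$(\rho)$ turns a rough division into a good one in three steps.

**Step 1: form bundles inside each piece $P$.** Let $X_P$ consist of $\partial P$ and the vertices that meet more than $\rho$ edges of $P$. Then $|X_P|\le|\partial P|+2|P|/\rho$.

Take a spanning forest of $P-X_P$. In its trees with more than $\rho^2$ vertices, choose $O(|P|/\rho^2)$ vertices whose removal leaves subtrees of at most $\rho^2$ vertices. These subtrees, and the chosen vertices as singletons, are the *clusters*. Each edge with an end in a cluster is *owned* by one such cluster.

Every other component of $P-X_P$, with all its incident edges, is a *fragment*. So is every edge of $P$ with both ends in $X_P$. A fragment has at most $\rho^3$ edges. Its *attachment set* is the set of vertices of $X_P$ that it meets. Group the fragments by attachment set and list each group. A fragment preceded by $t$ edges in its list goes to *chunk* $\lfloor t/\rho^3\rfloor$ of that group. A chunk owns the edges of its fragments.

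Clusters and chunks are called *bundles*. Each edge has exactly one owner, and each bundle owns at most $2\rho^3$ edges.

**Step 2: divide the skeleton.** Let $X=\bigcup_P X_P$. For a vertex $v$, let $\nu(v)=v$ if $v\in X$, and otherwise let $\nu(v)$ be the cluster or chunk containing $v$. At most $4\rho^3$ vertices have the same image under $\nu$.

The *skeleton* $Q$ is a simple graph whose nodes are the vertices of $X$ and the bundles. A bundle $C$ is joined to $\nu(v)\ne C$ whenever $C$ owns an edge at $v$. Apply Lemma 6 to $Q$ with $r=\rho^{15}$.

**Step 3: form the new pieces.** Assign each bundle to one region containing it. The edges owned by the bundles assigned to region $i$ form *part* $i$. The new ports are the vertices that lie in at least two parts. Go through the parts and merge them, closing a piece as soon as the sum of their loads reaches $s/2$.

**Lemma 7.** *The skeleton is $K_h$-minor-free and has $O(N/\rho)$ nodes and edges.*

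*Proof.* Subdivide every edge with both ends in $X$. This creates no $K_h$ minor, since $h\ge4$. Contract every cluster. From each chunk keep one fragment, and contract its vertices outside $X$. All fragments of a chunk have the same attachment set, so the resulting graph contains $Q$.

A chosen vertex in Step 1 has at most $\rho$ neighbors. So $P$ has $O(|P|/\rho)$ clusters. Its number of chunks is at most $|P|/\rho^3$ plus its number of groups.

To count groups, start with the edgeless graph on $X_P$ and examine one fragment from each group. If its attachment set contains two nonadjacent vertices, join one such pair by contracting a path through the fragment. The final graph is a simple minor of $H$. Every attachment set either contributed an edge to it or is a clique in it. So there are $O(1+|X_P|)$ groups.

Summing over the rough division gives $O(N/\rho)$ nodes. The bound on edges follows because $Q$ is simple and $K_h$-minor-free. ∎

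**Lemma 8.** *Regroup$(\rho)$ returns a good division. If $\rho\ge\log N$, it takes $O(N)$ time on the trivial division.*

*Proof.* Lemmas 6 and 7 give $\sigma=O(N/\rho^6)$. We count the pairs $(i,v)$ such that $v$ lies in part $i$ and in another part.

Call such a pair of type 1 if a shared bundle assigned to region $i$ owns an edge at $v$. There are at most $4\rho^3\sigma$ of these.

For any other pair, an unshared bundle $C$ of region $i$ owns an edge at $v$. Then $\nu(v)$ equals $C$ or is adjacent to it, so $\nu(v)$ lies in region $i$. At most $4\rho^3\sigma$ of these pairs have $\nu(v)$ shared. If $\nu(v)$ is unshared, then $v$ determines $i$, and any other part $j$ containing $v$ gives a pair $(j,v)$ of type 1. So there are no more such pairs than pairs of type 1.

The total is at most $12\rho^3\sigma=O(N/\rho^3)$, which is at most $N/\rho^2$ for large $\rho$.

A part has at most $2\rho^{18}$ edges, so its load is at most $6\rho^{19}\le s/2$. The loads sum to at most $2N$. Merging thus gives at most $4N/s+1\le5N/s$ pieces of load at most $s$. It does not increase $\sum_P|\partial P|$.

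For the running time, scan each tree upwards in Step 1. Choose a vertex, and cut off its remaining subtree, as soon as that subtree has more than $\rho^2$ vertices. Group the attachment sets by radix sorting lists of total length $O(N)$. Step 2 takes $O((N/\rho)\log N)$ time once $Q$ is built, and all other work is linear. ∎

## A.3 Splitting a Packed Instance

In this section $\rho=L$, $s=L^{20}$ and $N=6S$. Thus $\log N=O(\ell)$, and $N$ exceeds every fixed power of $L$. There will always be $O(N/s)$ pieces, each with at most $5s$ edges.

A piece is stored as a packed array of $5s$ records, padded with blanks. A record has two parts.

- Its *header* has $O(\log L)$ bits. It holds names for the two ends, local to the piece, an active flag, and working space.
- Its *payload* has $O(\ell)$ bits. It holds the weight, key and label.

Each piece also has an unpacked list giving the local and global names of its ports.

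A *local operation* takes the array of a piece and a *side list* of $O(s)$ numbers of $O(\log L)$ bits. It runs a deterministic PRAM algorithm on the headers, the current key digits, the ranks of the weights within the piece, and the side list. This algorithm may use $\log^{O(1)}s$ steps and $s\log^{O(1)}s$ processors and cells of $O(\log s)$ bits. It outputs a side list and an array of headers. For each header it names an input record whose payload is to be attached.

**Lemma 9.** *A local operation can be applied to all pieces in time $O(N\ell\log L/L)$ plus the total length of the input and output side lists.*

*Proof.* We first build a Boolean circuit of size $O(s\ell\log s)$ for one piece. There are sorting networks for $x$ items with $O(x\log x)$ comparators, constructible in polynomial time (Ajtai et al., 1983). The circuit has three stages.

1. Two sorts of $O(\ell)$-bit records compute the ranks of the weights.
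2. Each PRAM step is simulated by sorting the memory requests together with the cells, serving each run of equal addresses, and sorting back. All steps together need $s\log^{O(1)}s$ gates. This is $O(s\ell)$, because $\log s=O(\log L)$.
3. Payloads are fetched in the same way. We sort the requests with the records, copy each payload along its run by a chain of multiplexers, and sort back. This needs $O(s\ell\log s)$ gates.

The circuit can be written down in $L^{O(1)}$ time.

Now take the pieces in batches of $L$. Transpose their inputs so that word $i$ holds input bit $i$ of every piece in the batch. An $L\times L$ bit matrix is transposed in $O(L\log L)$ instructions by recursive block swaps, so this takes $O(s\ell\log L)$ time. Evaluate each gate on the whole batch with one bitwise instruction, and transpose the outputs back.

There are $O(N/(sL))$ batches, each costing $O(s\ell\log L)$. Side lists are written into zeroed fields, and read out, in constant time per entry. ∎

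**Lemma 10.** *Let $J$ be a $K_h$-minor-free instance with at most $S$ edges, of which $a$ are active. Suppose its keys are less than $R$ and its weights and labels are nonnegative integers less than $S$. A split of $J$ with at most $5a+30S/L$ edges can be computed in $O(S)$ time.*

*Proof.* Compute a good division by Lemma 8 and pack it, in $O(N)$ time. Then run one phase for each base-$L$ digit of the keys. A phase starts and ends with a good division of a $K_h$-minor-free instance with at most $N$ edges. Within local operations we use sorting, prefix sums, pointer jumping, Euler tours and minimum spanning forests. All of these meet the resource bounds of a local operation (JáJá, 1992).

*Splitting.* Each $P^+$ has at most $s$ edges, by the load bound. One local operation adds the markers and processes the $\log L$ bits of the digit in order. For each bit it forms the two slices and reduces them fully, so at most $5s$ edges remain. A full reduction computes a minimum spanning forest, discards the forest edges that lack a terminal on one side, and replaces maximal paths through nonterminals of degree two by their heaviest edges.

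The operation then deletes the markers. It reports the local name of each marker's vertex, unless that vertex has become isolated. Every remaining edge takes its payload from an input edge. We glue by giving the vertex of marker $(x,d)$ the global name $(x,d)$.

By Lemma 5 this is a split by the current digit, so it is $K_h$-minor-free. Its number of edges is at most
$$5\Big(a+L\sum_P|\partial P|\Big)\le 5a+\frac{30S}{L}\le N.$$
The split pieces have at most $N/L$ ports in total, counted with multiplicity. They therefore form a rough division. We now carry out Regroup$(L)$ without unpacking it.

*Step 1.* A local operation forms the bundles and sorts the records by owner. It reports the bundle sizes and the nodes and edges of $Q$ arising from the piece. Two details need a parallel method.

To choose the cut vertices, repeatedly delete a centroid from each tree with more than $\rho^2$ vertices. This takes $O(\log s)$ rounds. For each $i\ge0$, the trees that are cut while their size is in $(2^i\rho^2,2^{i+1}\rho^2]$ are disjoint. So $O(|P|/\rho^2)$ vertices are chosen.

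To compare attachment sets, write each as a sorted list. Repeatedly break every list into consecutive pairs, padding with a blank if needed, and replace each pair by its rank among the distinct pairs. After $O(\log s)$ rounds each nonempty list is one number. Two numbers agree exactly when the sets agree.

*Step 2.* Assemble $Q$ using the global names of the ports, and apply Lemma 6 with ordinary instructions. By Lemma 7 this takes $O((N/L)\log N)=O(N\ell/L)$ time.

*Step 3.* We first find the new ports of each part. For an old port, the edges of $Q$ show which parts contain it. Every other vertex lies in a single old piece, and a local operation handles these vertices. Its side list gives the part of each bundle, numbered among the parts that receive bundles from this piece. It reports the pairs (vertex, part) for vertices in at least two parts.

We now know all loads. Give the new ports fresh global names, merge the parts, and copy each bundle into its new array. A bundle is a contiguous bit string, so the copying takes $O(N/L+N\ell/L)$ time in total.

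Finally we repair the local names. In each new piece, number the old pieces that contributed edges. An edge end is described by this number and its old local name, which is $O(\log L)$ bits. Two different descriptions denote the same vertex only if they describe the same old port. We supply a side list with the start and origin of each nonempty bundle, these identifications of old ports, and a description of each new port. The identifications need at most one entry per edge of $Q$. A local operation assigns new names by sorting and reports the names of the new ports.

Every side list has $O(s)$ entries. By Lemmas 7 and 8, their total length in a phase is $O(N/L)$. They can be prepared by comparison sorting in $O(N\ell/L)$ time. By Lemma 9, a phase therefore costs $O(N\ell\log L/L)$.

The $O(\ell/\log L)$ phases cost $O(N\ell^2/L)=O(S)$. In $O(S)$ more time we unpack the result and discard the components without active edges. Lemma 5(a) shows that it is a split of $J$. ∎

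## A.4 Correctness of the Sequential Algorithm

**Lemma 11.** *Let $H$ be a $K_h$-minor-free instance with at most $m$ edges, whose keys and weights are nonnegative integers less than $m$. Algorithm 1 computes a split of $H$ with at most $6m$ edges, in $O(m\sqrt{\log m})$ time and $O(m)$ space.*

*Proof.* Suppose that a pass of the outer loop starts with a $K_h$-minor-free instance with at most $6m$ edges. At most $m$ of them are active, because each active edge stays active in exactly one slice.

Apply Lemma 8 to the trivial division, with $\rho=R$ and $N=6m$. In $O(m)$ time it gives at most $30m/S$ pieces. Each $P^+$ has at most $S$ edges, and there are at most $6m/R$ markers in total. Give the markers weight zero.

Replace weights by their ranks within the piece, using one global radix sort. Ties may be broken arbitrarily, since a reduction that is legal for these ranks is legal for the weights. Replace labels by positions in the piece, and keys by the current digit. Apply Lemma 10 to each $P^+$, restore the original data by table lookup, and glue. This takes $O(m)$ time.

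By Lemma 5(b), the result is a split by the digit, and so it is $K_h$-minor-free. For large $m$ its number of edges is at most
$$5\Big(m+\frac{6m}{R}\Big)+\frac{30m}{S}\cdot\frac{30S}{L}\le6m.$$
There are $\lceil(\log m)/\ell\rceil$ passes, and space is reused between passes and between phases. Lemma 5(a) completes the proof. ∎

*Proof of Theorem 1.* We may assume $h\ge4$. By Section 3.1 and Lemma 4 it suffices to compute $\beta$. Let $t=\max\{k,1\}$. Make every edge active with key $\lfloor\tau(e)/t\rfloor$, so that there are $b=\lceil m/t\rceil$ keys.

Divide $G$ into the pieces $G-K$ and $K$, with the ends of the edges of $K$ as ports. Each piece receives at most $2kb\le4m$ markers. Split $(G-K)^+$ by Lemma 11, with $5m$ in place of $m$. Split $K^+$ by writing out its $b$ slices without their passive loops, in $O(kb)=O(m)$ time. Gluing gives a split of $G$ with $O(m)$ edges.

Reduce this split fully, using radix sort and Kruskal's algorithm, in $O(m\alpha(m))$ time. Each component now has at most $t$ active edges and hence at most $5t$ edges. Apply Lemma 5(a) to the two digits $\lfloor\tau/t\rfloor$ and $\tau\bmod t$. It shows that $\beta(e)$ is the bottleneck distance of the ends of $e$ within its component, using the passive edges and the active edges earlier than $e$.

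If $k\le1$, the components have constant size and we are done. Otherwise, maintain a minimum spanning forest of each component in link-cut trees. These support links, cuts and path maxima in logarithmic time (Sleator and Tarjan, 1983). Insert the passive edges first and then the active edges in order of time, reading $\beta(e)$ just before inserting $e$. The total cost is $O(m\log(k+2))$. ∎

## A.5 Correctness of the Parallel Algorithm

Call two instances *equivalent* if they have the same active edges and the same passive bottleneck distances between terminals. Slicing preserves equivalence. Indeed, a passive path between terminals of a slice decomposes into formerly active edges and formerly passive paths between former terminals.

**Lemma 12.** *Steps 2 and 3 of Algorithm 2 produce an equivalent instance with at most $10\lambda m$ edges in expectation.*

*Proof.* Suppose that some passive edges $v\,p(v)$ are held fixed. Suppose also that other passive edges have an end $v$ moved to $p(v)$, but only when they weigh at least as much as $v\,p(v)$. For every threshold, the components of the passive edges below that threshold are then unchanged. So all passive bottleneck distances are unchanged.

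The moves in Step 3 are of this kind. A round of Step 2 consists of such moves, followed by the deletion of nonterminal leaves. The edges used for merging are held fixed, because a terminal or a vertex showing heads does not move in that round. Deleting a passive loop, or the heavier of two parallel passive edges, is also harmless. This proves equivalence.

After Step 1 there are at most $2m$ terminals and at most $2bM$ nonisolated vertices. In each round of Step 2, a nonisolated nonterminal disappears with probability at least $1/4$. Hence $\mathbb E|V_0|\le3m$.

In round $i$ of Step 3, all live edges have both ends in $V_i$. To make them a simple graph, first delete the live loops. Hash each unordered pair of ends into a table of $T=\Theta((bM)^2/m)$ cells, where $T\ge(bM)^2/m$. Use a fresh universal hash function with collision probability at most $2/T$. The lightest edge hashed to a cell stays live. Any other edge hashed there is deleted if it has the same ends as that edge, and is retired otherwise. This retires at most $2(bM)^2/T\le2m$ edges in expectation.

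The live edges at a vertex now lead to distinct neighbors, which are sampled independently. Each vertex therefore retires at most $1/q_i$ edges in expectation. A vertex of $V_0$ lies in $V_i$ with probability $\prod_{j<i}q_j=2q_i$. So the vertices retire at most $2\,\mathbb E|V_0|\le6m$ edges per round in expectation.

Finally, $2^\lambda\ge2\log m$ gives $\Pr[V_\lambda\ne\emptyset]\le6/m$. The expected number of edges still live is thus at most $6bM/m\le m$. Adding the active edges, we get at most $8\lambda m+2m\le10\lambda m$. ∎

*Proof of Theorem 3.* We may assume $\varepsilon\le1$. Place the $b$ copies of an edge in consecutive cells, so that the array stays sorted. Assign a processor to each edge end, in array order. One priority write then finds the lightest eligible edge at every vertex or hash cell. Step 1, and each round of Steps 2 and 3, take constant time on $O(bM)$ processors. The memory is $O(b^2\lambda^2m)$. Both quantities are $O(m\log^\varepsilon m)$.

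For Step 4 we use the approximate prefix sums of Goldberg and Zwick (1995). Given bits $x_1,\dots,x_u$, a CRCW PRAM with $u$ processors computes in $O(\log\log u)$ time integers $0=y_0\le\dots\le y_u$ with $y_i-y_{i-1}\ge x_i$ and $y_u\le2\sum_i x_i$.

Let $x_i$ indicate an occupied cell. If $y_u\le M$, move the edge in cell $i$ to cell $y_i$. By Lemma 12 and Markov's inequality, this succeeds with probability at least $1/2$, whatever the input to the digit. Then rename each vertex after the first edge end at which it occurs, so that $2M$ names suffice again.

A digit thus takes $O(\log\log m)$ expected time, and all $\lceil\log m/\log b\rceil$ digits take $O(\log m)$.

No step joins different components. So at the end each component has at most one active edge $e$, and by equivalence the passive bottleneck distance of its ends is $\beta(e)$. Compute the components and a minimum spanning forest of the passive edges, in $O(\log m)$ time on $O(M)$ processors (Awerbuch and Shiloach, 1987). Root the trees by Euler tours. If the ends of $e$ lie in different trees, then $\beta(e)=\infty$. Otherwise $\beta(e)$ is the largest weight of a tree edge with exactly one end of $e$ below it. Lemma 4 gives the loop pairs.

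The vertex–edge pairs of either order come from one more run. Add a vertex $z$, and join it to each vertex $v$ by an edge of weight $m$ plus the rank of $v$ in that order. Insert these edges first. Then insert the edges of $G$ in the given order, with weights less than $m$. If an edge $e$ of $G$ closes a cycle in $G$, then $\beta(e)<m$. Otherwise a best path between its ends goes through $z$ and the oldest vertices of the two components that $e$ joins. So $\beta(e)$ identifies the younger of these two vertices, which is the partner of $e$ by the elder rule.

The pairs of the second kind follow from the connected components of $G$. ∎

## A.6 The Reduction from Dominance Counting

The construction adapts the familiar encoding of prefix products of permutations by layers of matchings, which Pătraşcu and Demaine used for online connectivity lower bounds (*SIAM J. Comput.*, 2006).

*Proof of Proposition 2.* Take a vertex $z$ and vertices $(p,i)$ for $0\le p\le n$ and $i\in\mathbb Z_3$. Each edge is *alive* during an interval of the steps $0,\dots,3n+3$. For each $p\ge1$ we add the following edges.

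- The three edges $(p-1,i)(p,i)$ are alive up to and including step $3t_p+2$.
- The three edges $(p-1,i)(p,i+1)$ are alive from step $3t_p+3$ onward.
- For each $j\in\{0,1,2\}$, three new *spokes* $z\,(0,i)$ and a *probe* $(p,j)(p,j+1)$ are alive in step $3t_p+j$ only.

The graph is planar. It consists of nested triples of vertices around $z$, with consecutive triples joined as in an antiprism.

Order the times by first step, with each probe last in its step. Order the weights so that an edge with an earlier last step is heavier. Among edges with the same last step, make the spokes heaviest, increasing with $i=0,1,2$.

Consider the probe of step $3t_p+j$. The other edges alive in that step form a spanning tree, which consists of three paths from $z$. Every earlier edge outside this tree is heavier than all alive edges. The three spokes are the heaviest alive edges.

The path that starts with spoke $i$ passes through $(p,i+c_p)$. By Lemma 4, the probe is paired with the heavier of the spokes $j-c_p$ and $j+1-c_p$. This is spoke 1 exactly when $j\equiv c_p\pmod 3$. So the loop pairs determine every $c_p\bmod3$.

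To obtain a simple graph with a vertex function, replace each edge $e=uv$ by a path $u,x_e,y_e,v$. Set $f(x_e)=\omega(e)+1$, set $f(y_e)=-\tau(e)-1$, and let $f=0$ on the old vertices. The subgraph induced by $-j-1\le f\le i+1$ has the same cycle rank as $A_i\cap D_j$. By the count in the proof of Lemma 4, the loop points of its diagram are $(\omega(e')+1,\,-\tau(e)-1)$, where $(e',e)$ ranges over the loop pairs above. Both the construction and the decoding take $O(n)$ time. ∎
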